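# On the Gradient Diversity of Ensembles with Uncorrelated Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Guo et al. (2025) separate the benefit of an adversarial ensemble into several diversities, among them *prediction diversity* and *gradient diversity*. At a single input these can be chosen independently. We ask whether, over a whole data distribution, the first forces the second. Consider $m$ learners on Gaussian inputs that are $L$-Lipschitz and have uncorrelated errors of unit variance. We show that the answer changes at $m=e^{\Theta(L^2)}$. Below this size, ReLU networks can have exactly aligned gradients at almost every input. Above it, gradient diversity is unavoidable, and its infimum converges to $L-\sqrt{L^2-1}$, the value for a linear ensemble. The gradients must then span $m^{1/L^2-o(1)}$ dimensions on a set of inputs of positive probability. The lower bounds hold in every input dimension. They follow from a new inequality, with optimal leading constant, that bounds the spectrum of the prediction covariance by the *pointwise* spectrum of the gradients.

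## 1. Introduction

Classical ensemble theory asks learners to disagree in their predictions. Averaging $m$ learners with uncorrelated errors divides the squared error by $m$ (Perrone & Cooper, 1993), and in general the gain equals the ambiguity of the predictions (Krogh & Vedelsby, 1994).

Under attack, the directions in which learners are vulnerable also matter, and different models often share them (Tramèr et al., 2017). Some robust ensemble methods therefore penalize aligned gradients (Kariyappa & Qureshi, 2019; Yang et al., 2021), while others diversify predictions (Pang et al., 2019). Guo et al. (2025) place both ideas in first-order decompositions of the adversarial ensemble loss.

Those decompositions treat one example at a time, where values and gradients are unrelated. Over a distribution they are related, since a gradient field determines its function up to a constant. This raises a question that, to our knowledge, has not been studied: *must learners with uncorrelated errors be vulnerable in different directions?* Our contributions are as follows.

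- We construct $e^{cL^2}$ ReLU networks that are $L$-Lipschitz, have uncorrelated errors, and have no gradient diversity. Their common target can approximate a prescribed function.

- We prove a dimension-free inequality for arbitrary ensembles. It bounds an entropy-like function of the prediction covariance by the same function of the gradient matrix, evaluated at each input before averaging.

- We deduce that the size $e^{\Theta(L^2)}$ is optimal, and determine the exact limit of the least possible gradient diversity. We also bound from below the number of adversarial directions of a large ensemble.

Section 2 fixes notation, Section 3 presents the results, and Section 4 concludes. Complete proofs are in the appendices.

## 2. Preliminary

Let $X\sim N(0,I_d)$. A *learner* is a locally Lipschitz function $f:\mathbb R^d\to\mathbb R$ with $\mathbb Ef^2+\mathbb E\|\nabla f\|^2<\infty$. Expectations are over $X$ unless stated otherwise, and unmarked vector norms are Euclidean. The letters $c,C$ denote positive absolute constants that may change between occurrences.

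For $m\ge2$ learners with average $\bar f$, define the *gradient diversity*

$$G=\mathbb E\Big[\frac1m\sum_{j=1}^m\|\nabla f_j\|-\|\nabla\bar f\|\Big].$$

To first order, $\epsilon G$ is the logit change that an $l_2$ adversary of radius $\epsilon$ loses by having to use one perturbation for all learners.

In the cross-entropy decomposition of Guo et al. (2025, Theorem 3.4), gradient diversity is this integrand times a weight in $(0,\epsilon)$. The weights for the two labels sum to at least $\epsilon$. Thus their term vanishes almost surely exactly when $G=0$. If both labels always have conditional probability at least $\tau$, its mean lies between $\tau\epsilon G$ and $\epsilon G$.

An ensemble has *uncorrelated errors* if, for some target function $f^*$,

$$f_j=f^*+e_j,\qquad \mathbb Ee_j=0,\qquad \mathbb E[e_ie_j]=\mathbb 1[i=j].$$

Its mean prediction diversity $\mathbb E\frac1m\sum_j(f_j-\bar f)^2$ is then $1-1/m$. For $L\ge1$, let $G^*(m,L)$ be the infimum of $G$ over all $d$ and all such ensembles of $L$-Lipschitz learners.

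We describe predictions and gradients by the matrices

$$\Sigma=\frac1m\big(\operatorname{Cov}(f_i,f_j)\big)_{i,j\le m},\qquad J(x)=\frac1m\sum_{j=1}^m\nabla f_j(x)\nabla f_j(x)^T.$$

For a positive semidefinite matrix $A$ with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, put

$$T_k(A)=\sum_{i>k}\lambda_i,\qquad \Psi(A)=\sum_i\lambda_i\ln i.$$

Thus $T_k(J(x))$ is the mean squared distance of the gradients at $x$ from the best subspace of dimension at most $k$. The function $\Psi$ behaves like an entropy. It vanishes at rank one, and lies in $[\ln k-1,\ln k]$ when $A$ has $k$ nonzero eigenvalues, all equal to $1/k$.

## 3. Theoretical Analysis on Gradient Diversity

For linear learners, $\Sigma$ and $J$ have the same nonzero eigenvalues. Uncorrelated errors then force different gradient directions, which gives a benchmark.

*Example 1.* For all $m\ge2$ and $L\ge1$, we have $G^*(m,L)\le L-\sqrt{L^2-1+1/m}$.

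*Proof.* Take $f^*=\sqrt{L^2-1}\,x_0$ and $e_j=x_j$. Then $\|\nabla f_j\|=L$ and $\|\nabla\bar f\|^2=L^2-1+1/m$. ∎

We first show that nonlinear learners can fall all the way to zero, and then that large ensembles return to the benchmark.

### 3.1. Prediction diversity without gradient diversity

**Theorem 3.1.** *Let $m\ge2$ and $\eta\in(0,1]$, and let $g$ be a $1$-Lipschitz function of the input. After appending at most $C\ln m$ Gaussian input coordinates, there are $m$ learners with uncorrelated errors such that:*

1. *the target satisfies $|f^*-g|\le\eta$ everywhere;*
2. *every learner is $C(\sqrt{\ln m}+1/\eta)$-Lipschitz;*
3. *at almost every input, all $m$ gradients are positive multiples of one vector.*

*If $g$ is a bounded ReLU network, then every learner is a ReLU network.*

Averaging these learners divides the clean squared error by $m$. Yet for a given label, a single first-order perturbation is optimal against the cross-entropy loss of every learner, under every attack norm.

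The construction divides the input space into about $m$ cells, on each of which all learners are functions of one scalar. This shape is natural, since Lipschitz maps on a cube with derivative of rank at most one factor through trees (Esmayli & Hajłasz, 2022). Appendix A gives the proof.

### 3.2. A spectral inequality between predictions and gradients

**Theorem 3.2.** *For every ensemble and every $\delta\in(0,1]$,*

$$\Psi(\Sigma)\le(1+\delta)\,\mathbb E\Psi(J)+C\ln(2/\delta)\,\mathbb E\operatorname{tr}J.$$

Predictions can therefore vary in many uncorrelated ways for only two reasons: the gradients occupy many directions at the same input, or the gradients are large.

Both terms are necessary. For $f_j=x_j$, we have $\Psi(\Sigma)=\Psi(J)\ge\ln m-1$ and $\operatorname{tr}J=1$, so the leading constant cannot be less than one. For Theorem 3.1 with $g=0$ and $\eta=1$, we have $\Psi(J)=0$ and $\mathbb E\operatorname{tr}J\le C\ln m$, while $\Psi(\Sigma)\ge\ln m-2$ by Eqn. (8) below.

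The proof follows the von Neumann entropy of the local second-moment matrix of the predictions along the Ornstein–Uhlenbeck semigroup. Its rate of change is a product of two derivatives. We bound one by commutation and the other by smoothing, an idea from the scalar isoperimetric argument of Bakry & Ledoux (1996). Matrix entropies and their calculus are also established tools (Chen & Tropp, 2014; Carlen & Maas, 2017).

The new step splits the derivative of the matrix logarithm according to ratios of eigenvalues. Entries joining eigenvalues whose ratio is much larger than $k$ have little effect on any $k$ input directions. This produces the weights $\ln i$ in $\Psi$. Appendix B gives the proof.

**Relation to previous inequalities**

The Gaussian Poincaré inequality bounds $\Sigma$ by the *averaged* Gram matrix of the gradients. That average can have full rank when the gradients are aligned everywhere, as in Theorem 3.1, so it gives no lower bound on $G$. Active-subspace bounds use a fixed subspace (Zahm et al., 2020), and their nonlinear extensions assume Poincaré inequalities on level sets (Bigoni et al., 2022). Theorem 3.2 allows the dominant directions to vary arbitrarily with the input.

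A recent isoperimetric comparison for the nuclear norm of the derivative is also pointwise (*Synthetic Geometry of Measure-Valued Maps*, 2027). By Theorem 3.1, however, a lower bound on $\mathbb E\operatorname{tr}J^{1/2}$ in terms of $m$ alone cannot exceed order $\sqrt{\ln m}$. Such a bound certifies about $(\ln m)/L^2$ gradient directions. The next theorem gives exponentially more.

### 3.3. Unavoidable gradient diversity in large ensembles

**Theorem 3.3.** *Suppose that $m$ learners have uncorrelated errors and $\mathbb E\operatorname{tr}J\le L^2$, where $L\ge1$. If $\alpha=(\ln m)/L^2\ge2$, then for every integer $k\ge1$,*

$$\mathbb ET_k(J)\ge1-\frac{\ln k+C\ln\alpha}{\alpha}.$$

*In particular, if the gradients span at most $k$ dimensions at almost every input, then $k\ge\alpha^{-C}m^{1/L^2}$.*

*Example 2.* The exponent $1/L^2$ in Theorem 3.3 is optimal whenever $L^2=n$ is an integer.

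*Proof.* Take $f^*=0$ and the $m=\binom kn$ multilinear monomials of degree $n$ in $k$ variables. They are centered and orthonormal, and each has mean squared gradient $n$. Their gradients span at most $k\le n\,m^{1/n}$ dimensions. ∎

Combining the case $k=1$ with Theorem 3.1 answers our question.

**Theorem 3.4.** *Let $m\ge2$, $L\ge1$ and $\alpha=(\ln m)/L^2$.*

1. *If $\alpha\le c$, then $G^*(m,L)=0$, and ReLU networks attain this value.*
2. *If $\alpha\ge2$, then*

$$L-\sqrt{L^2-1+\frac{C\ln\alpha}{\alpha}}\ \le\ G^*(m,L)\ \le\ L-\sqrt{L^2-1+\frac1m}.$$

*Consequently, $1/(4L)\le G^*(m,L)\le1/L$ for $m\ge e^{CL^2}$, and*

$$\lim_{m\to\infty}G^*(m,L)=L-\sqrt{L^2-1}.$$

Decorrelating errors thus does guarantee gradient diversity, but only for ensembles exponentially large in the squared sensitivity of their members. For smaller ensembles, perfectly uncorrelated errors guarantee none. Both theorems are proved in Appendix C.

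**Relation to other diversity measures and attacks**

Under the Lipschitz assumption, the mean cosine between gradients, which earlier methods penalize, is at most $1-\mathbb ET_1(J)/L^2$. Its supremum therefore tends to $1-1/L^2$ as $m\to\infty$, the limit in Example 1.

The threshold $e^{\Theta(L^2)}$ also holds for $l_p$ attacks with $2\le p<\infty$, when gradients are measured in the dual norm. For $p=\infty$ there is no threshold: the learners $f_j=x_j$ have zero $l_1$ gradient diversity for every $m$. Appendix C.3 proves the cosine bound and the $l_p$ threshold, and extends Theorem 3.2 to some non-Gaussian inputs.

## 4. Conclusion

Uncorrelated errors force gradient diversity once an ensemble has $e^{\Theta(L^2)}$ members. In the limit, they force exactly as much as they do for linear learners. Our results concern first-order diversity, and we have not matched the constants in the exponent of the threshold. Determining $G^*(m,L)$ when $\ln m$ is comparable to $L^2$ remains open.

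## A. Proof of Theorem 3.1

Let $N$ be the power of two with $m<N\le2m$, so $N\ge4$. We need unit vectors $v_1,\dots,v_N\in\mathbb R^n$ with pairwise inner products at most $1/2$, permuted transitively by a group of orthogonal maps.

By the Gilbert–Varshamov bound, there is a binary linear code with $N$ words, length $n\le C\ln N$ and minimum distance at least $n/4$. Its words, written with entries $\pm1/\sqrt n$, have these properties. The group acts by sign changes.

For $z\in\mathbb R^n$, let $\iota(z)$ maximize $\langle v_l,z\rangle$ over $l$. Let $\Delta(z)$ be the gap between the two largest of these inner products. The function $\Delta$ is $2$-Lipschitz.

**Lemma A.1.** *For $z\sim N(0,I_n)$, the index $\iota$ is uniform and independent of $\Delta$. With $a=(\ln N)^{-1/2}$, we have $\Pr(\Delta\ge a/2)\ge e^{-2}$.*

*Proof.* The group preserves $\Delta$ and the Gaussian measure, which gives the first claim. The translate $\{\iota=l\}+av_l$ lies in $\{\iota=l,\ \Delta\ge a/2\}$. Summing the measures of these translates and applying Jensen's inequality gives

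$$\Pr(\Delta\ge a/2)\ge\mathbb E\exp\Big(-a\max_l\langle v_l,z\rangle-\frac{a^2}2\Big)\ge\exp\Big(-a\sqrt{2\ln N}-\frac{a^2}2\Big)\ge e^{-2}.\qquad∎$$

*Proof of Theorem 3.1.* The input is $(x,z)$. Put $s=g(x)/\eta+b$, where $b\in\{0,1/2\}$ is chosen so that $\operatorname{dist}(s,\mathbb Z)\ge1/4$ with probability at least $1/2$. This is possible because the distances for the two choices sum to $1/2$. Define

$$u_0=\min\big\{2\Delta/a,\ (8\operatorname{dist}(s,\mathbb Z)-1)_+\big\},\qquad u=u_0/(\mathbb Eu_0^2)^{1/2}.$$

Lemma A.1 gives $\mathbb Eu_0^2\ge e^{-2}/2$. Hence $u$ is bounded and $C(\sqrt{\ln m}+1/\eta)$-Lipschitz. It is also independent of $\iota$.

Let $\sigma$ be the continuous function with $\sigma(0)=0$ that has slope $4$ within distance $1/8$ of $\mathbb Z$ and slope $0$ elsewhere. Then $|\sigma(s)-s|\le1/2$. Let $\beta(u)=2\operatorname{dist}(u,\frac\eta2\mathbb Z)$, which has slopes $\pm2$ and values in $[0,\eta/2]$. Finally, let $h_1,\dots,h_m$ be distinct nonconstant rows of the Sylvester–Hadamard matrix of order $N$. Set

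$$f^*=\eta(\sigma(s)-b)+\beta(u),\qquad e_j=h_j(\iota)\,u.$$

Then $|f^*-g|\le\eta$. The rows $h_j$ are orthogonal and sum to zero, so the errors are centered and orthonormal. Since $u$ vanishes on the boundaries between cells, each $e_j$ has the same Lipschitz bound as $u$. This proves claims 1 and 2.

On $\{u=0\}$ all learners coincide, so their gradients coincide almost everywhere there. On the open set $\{u>0\}$, both $\iota$ and $\sigma(s)$ are locally constant. Away from the kinks of $\beta$, we therefore have almost everywhere

$$\nabla f_j=(\beta'(u)+h_j(\iota))\nabla u.$$

All these coefficients have the sign of $\beta'(u)$. Where $u$ equals a kink of $\beta$, we have $\nabla u=0$, and hence $\nabla f_j=0$, almost everywhere. This proves claim 3.

If $g$ is a bounded ReLU network, each $f_j$ is continuous and piecewise affine with finitely many pieces. Every such function is a ReLU network (Arora et al., 2018). ∎

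## B. Proof of Theorem 3.2

We use the following standard Gaussian facts (Bakry et al., 2014). The Poincaré inequality states that $\operatorname{Var}f\le\mathbb E\|\nabla f\|^2$. The logarithmic Sobolev inequality states that $\mathbb Ef^2\ln f^2\le2\mathbb E\|\nabla f\|^2$ when $\mathbb Ef^2=1$.

The Ornstein–Uhlenbeck semigroup is $P_tf(x)=\mathbb E_\xi f(Y)$, where $Y=e^{-t}x+\sqrt{1-e^{-2t}}\,\xi$ and $\xi\sim N(0,I_d)$. Its generator satisfies $\mathbb E[f\mathcal Lg]=-\mathbb E\langle\nabla f,\nabla g\rangle$, and

$$\partial_vP_tf=e^{-t}P_t\partial_vf=\frac{\mathbb E_\xi[\langle v,\xi\rangle f(Y)]}{\sqrt{e^{2t}-1}}.\tag{1}$$

### B.1. The derivative of the matrix logarithm

Let $\Gamma$ be positive definite with eigenvalues $\gamma_a$, and let $B$ be symmetric. The derivative of $\ln\Gamma$ in direction $B$ is

$$Z=\int_0^\infty(\Gamma+s)^{-1}B(\Gamma+s)^{-1}\,ds.$$

In an eigenbasis of $\Gamma$, say that entry $(a,b)$ lies in *band* $r$ if $|\lfloor\ln\gamma_a\rfloor-\lfloor\ln\gamma_b\rfloor|=r$. For $\rho\ge0$, split $Z=Z^{\le\rho}+Z^{>\rho}$ according to bands. Let $E_r$ be the sum of $Z_{ab}B_{ab}$ over band $r$, so that $\sum_rE_r=\operatorname{tr}(ZB)$.

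**Lemma B.1.** *Every $E_r$ is nonnegative. If $-K\Gamma\preceq B\preceq K\Gamma$, then*

$$\operatorname{tr}(Z^{\le\rho}\Gamma Z^{\le\rho})\le\sum_{r\le\rho}\frac{r+3}2E_r,\qquad \|Z^{>\rho}\|_{\rm op}\le CK(\rho+1)e^{-\rho/2}.$$

*Proof.* We have $Z_{ab}=B_{ab}(\ln\gamma_a-\ln\gamma_b)/(\gamma_a-\gamma_b)$, interpreted by continuity when $\gamma_a=\gamma_b$. Thus $Z_{ab}B_{ab}\ge0$. In band $r$, the number $y=\frac12|\ln(\gamma_a/\gamma_b)|$ is at most $(r+1)/2$. Since $y\coth y\le1+y$,

$$\frac{\gamma_a+\gamma_b}2Z_{ab}^2=(y\coth y)\,Z_{ab}B_{ab}\le\frac{r+3}2Z_{ab}B_{ab}.$$

Summing over the bands $r\le\rho$ proves the first inequality.

Let $\Pi_n$ be the spectral projector of $\Gamma$ for $[e^n,e^{n+1})$. We have $\|\Gamma^{-1/2}B\Gamma^{-1/2}\|_{\rm op}\le K$. For $|n-n'|=r$, this gives

$$\|\Pi_nZ\Pi_{n'}\|_{\rm op}\le K\int_0^\infty\frac{e^{(n+1)/2}}{e^n+s}\cdot\frac{e^{(n'+1)/2}}{e^{n'}+s}\,ds=\frac{eKr}{e^{r/2}-e^{-r/2}}\le eK(r+1)e^{-r/2},$$

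with the integral bound equal to $eK$ at $r=0$.

For a fixed value of $n-n'$, these blocks have mutually orthogonal domains and mutually orthogonal ranges. Their sum therefore obeys the same bound. Each band consists of at most two such sums, and summing over $r>\rho$ completes the proof. ∎

### B.2. Orthonormal learners

**Lemma B.2.** *If $f_1,\dots,f_m$ are centered and orthonormal, then for every $\delta\in(0,1]$,*

$$\ln m\le(1+\delta)\,\mathbb E\Psi(J)+C\ln(2/\delta)\,\mathbb E\operatorname{tr}J.$$

*Proof.* The case $m=1$ is trivial, so assume $m\ge2$. Put $F=(f_1,\dots,f_m)/\sqrt m$ and $S=\mathbb E\operatorname{tr}J$. Then $\mathbb EFF^T=I/m$ and $J=(\mathrm DF)^T\mathrm DF$, where $\mathrm DF$ is the Jacobian. The Poincaré inequality gives $S\ge1$.

**Step 1: truncation.** Let $U$ be the projection of $F$ onto the ball of radius $\sqrt m$. Then $UU^T\preceq FF^T$. The projection is $1$-Lipschitz, so almost everywhere the singular values of $\mathrm DU$ are at most those of $\mathrm DF$.

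Apply the logarithmic Sobolev inequality to $\|F\|$. Using $y\ln y\ge-1/e$, we obtain

$$(1-\mathbb E\|U\|^2)\ln m\le\mathbb E\big[\|F\|^2\mathbb 1[\|F\|^2>m]\big]\ln m\le2S+1/e.\tag{2}$$

**Step 2: the change in entropy.** Define

$$\Gamma_t=I/m+P_t(UU^T),\qquad \mathcal H(t)=\mathbb E\operatorname{tr}[\Gamma_t\ln(m\Gamma_t)].$$

The spectrum of $\Gamma_t$ lies in $[1/m,m+1/m]$, so $\mathcal H$ is continuous on $[0,\infty]$. At $t=0$,

$$\mathcal H(0)=\mathbb E\big[(\|U\|^2+1/m)\ln(1+m\|U\|^2)\big]\ge\mathbb E\|U\|^2\ln m-1/e.$$

At $t=\infty$, the spectrum lies in $[1/m,2/m]$, so $\mathcal H(\infty)\le2\ln2$.

For $t>0$, the matrix $\Gamma_t$ is smooth with bounded spatial derivatives. Write $Z_i=\partial_i\ln\Gamma_t$. Differentiation and integration by parts give

$$-\mathcal H'(t)=\mathcal E(t):=\sum_{i=1}^d\mathbb E\operatorname{tr}(Z_i\,\partial_i\Gamma_t).$$

Together with (2) and $S\ge1$, this yields

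$$\ln m-5S\le A:=\int_0^\infty\mathcal E(t)\,dt<\infty.\tag{3}$$

**Step 3: two ways to differentiate.** Fix $t>0$ and let $Y=e^{-t}X+\sqrt{1-e^{-2t}}\,\xi$, which is standard Gaussian. Expectations now include $\xi$. Let $M$ be the $m\times d$ matrix with columns $Z_i(X)U(Y)$. The first formula in (1) gives

$$\mathcal E(t)=2e^{-t}\,\mathbb E\langle\mathrm DU(Y),M\rangle_F.\tag{4}$$

Next fix $x$ and unit vectors $u\in\mathbb R^m$ and $v\in\mathbb R^d$. Put $h=1/m+\langle u,U\rangle^2$, so that $P_th=u^T\Gamma_tu$. Let $\nu$ be the law of $\xi$ reweighted by the density $h(Y)/P_th(x)$, which is at most $m^2+1\le m^3$. For every real $\theta$, Jensen's inequality gives

$$\theta\,\mathbb E_\nu\langle v,\xi\rangle\le\ln\mathbb E_\nu e^{\theta\langle v,\xi\rangle}\le3\ln m+\theta^2/2.$$

Thus $|\mathbb E_\nu\langle v,\xi\rangle|\le\sqrt{6\ln m}$. The second formula in (1) now shows that

$$-K_t\Gamma_t\preceq\partial_v\Gamma_t\preceq K_t\Gamma_t,\qquad K_t=\sqrt{\frac{6\ln m}{e^{2t}-1}}.\tag{5}$$

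**Step 4: the singular values of $M$.** Splitting each $Z_i$ into bands gives $M=M^{\le\rho}+M^{>\rho}$. It also gives $\mathcal E(t)=\sum_r\mathcal E_r$ with $\mathcal E_r\ge0$.

Since $\mathbb E[U(Y)U(Y)^T\mid X]\preceq\Gamma_t(X)$, Lemma B.1 implies

$$\mathbb E\|M^{\le\rho}\|_F^2\le\sum_{r\le\rho}\frac{r+3}2\mathcal E_r.$$

For every unit vector $v$, linearity gives $M^{>\rho}v=(\partial_v\ln\Gamma_t)^{>\rho}\,U(Y)$. Hence Lemma B.1 and (5) imply

$$\|M^{>\rho}\|_{\rm op}\le CK_t(\rho+1)e^{-\rho/2}\|U(Y)\|.$$

For $k\ge1$, choose

$$\rho_k=(1+\delta)\ln k+4\ln(1/\delta),\qquad w_k=\rho_k+3.$$

Since $k^{-\delta/2}\ln k\le1/\delta$, we have

$$\sqrt k(\rho_k+1)e^{-\rho_k/2}=\delta^2k^{-\delta/2}(\rho_k+1)\le7\delta.$$

Let $s_1\ge s_2\ge\cdots$ be the singular values of $M$, padded with zeros. The quantity $(\sum_{i\le k}s_i^2)^{1/2}$ is a matrix norm. It is at most the Frobenius norm, and at most $\sqrt k$ times the operator norm. Splitting at $\rho_k$ and using $\mathbb E\|U\|^2\le1$, we obtain

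$$\Big(\mathbb E\sum_{i\le k}s_i^2\Big)^{1/2}\le\Big(\sum_{r\le\rho_k}\frac{r+3}2\mathcal E_r\Big)^{1/2}+C\delta K_t.\tag{6}$$

Put $\pi_k=1/w_k-1/w_{k+1}>0$. These weights satisfy

$$\sum_{k\ge i}\pi_k=\frac1{w_i}\le1,\qquad \sum_{k:\,\rho_k\ge r}\pi_k\le\frac1{r+3}.$$

Taking the $\pi$-weighted $l_2$ norm of (6) over $k$ therefore gives

$$\Big(\mathbb E\sum_i\frac{s_i^2}{w_i}\Big)^{1/2}\le\sqrt{\mathcal E(t)/2}+C\delta K_t.\tag{7}$$

**Step 5: integration.** Set

$$Q^2=\mathbb E\sum_iw_i\lambda_i(J)=(1+\delta)\,\mathbb E\Psi(J)+(4\ln(1/\delta)+3)S.$$

Apply von Neumann's trace inequality and then Cauchy–Schwarz to (4). By Step 1 and (7),

$$\mathcal E(t)\le2e^{-t}Q\big(\sqrt{\mathcal E(t)/2}+C\delta K_t\big).$$

We have $\int_0^\infty e^{-2t}dt=1/2$ and $\int_0^\infty e^{-t}K_t\,dt=\sqrt{6\ln m}$. Integrating and applying Cauchy–Schwarz once more gives

$$A\le Q\sqrt A+C\delta Q\sqrt{\ln m}.$$

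The inequality $ab\le(a^2+b^2)/2$ turns this into $A\le Q^2+C\delta(Q^2+\ln m)$. By (3),

$$(1-C\delta)\ln m\le(1+C\delta)Q^2+5S.$$

Replacing $\delta$ by $\delta/C'$ for a sufficiently large absolute constant $C'$ proves the lemma. ∎

### B.3. General ensembles

*Proof of Theorem 3.2.* Put $F=(f_1,\dots,f_m)/\sqrt m$. Let $\mu_1\ge\cdots\ge\mu_R>0$ be the nonzero eigenvalues of $\Sigma$, with orthonormal eigenvectors $u_j$, and set $\mu_{R+1}=0$. The functions $\phi_j=\langle u_j,F-\mathbb EF\rangle/\sqrt{\mu_j}$ are centered and orthonormal. The remaining components of $F$ are constant, so

$$J=\sum_{j=1}^R\mu_j\nabla\phi_j\nabla\phi_j^T=\sum_{n=1}^Rb_nJ_n,$$

where $b_n=n(\mu_n-\mu_{n+1})\ge0$ and $J_n=\frac1n\sum_{j\le n}\nabla\phi_j\nabla\phi_j^T$.

Each $T_k$ is a minimum of linear functions of the matrix, and $\Psi=\sum_{k\ge1}\ln(1+1/k)\,T_k$. Thus $\Psi$ is positively homogeneous and superadditive, which gives $\sum_nb_n\Psi(J_n)\le\Psi(J)$. Moreover,

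$$\Psi(\Sigma)=\sum_n(\mu_n-\mu_{n+1})\ln(n!)\le\sum_nb_n\ln n.$$

Apply Lemma B.2 to $\phi_1,\dots,\phi_n$, multiply by $b_n$, and sum over $n$. ∎

## C. Appendix for Section 3.3

### C.1. Proof of Theorem 3.3

If the coordinates of $u\in\mathbb R^m$ sum to zero, then $\sum_ju_jf_j=\sum_ju_je_j$, so $u^T\Sigma u=\|u\|^2/m$. Hence $\lambda_{m-1}(\Sigma)\ge1/m$, and

$$\Psi(\Sigma)\ge\frac{\ln((m-1)!)}m\ge\ln m-2.\tag{8}$$

Since $J$ has rank at most $m$, we have $\Psi(J)\le(\ln k)\operatorname{tr}J+(\ln m)T_k(J)$. Apply Theorem 3.2 with $\delta=1/\alpha$ and divide by $\ln m$:

$$1-\frac2{\ln m}\le\Big(1+\frac1\alpha\Big)\Big(\frac{\ln k}\alpha+\mathbb ET_k(J)\Big)+\frac{C\ln(2\alpha)}\alpha.$$

As $\ln m\ge\alpha\ge2$, rearranging proves the first claim. If $T_k(J)=0$ almost everywhere, it gives $\ln k\ge\alpha-C\ln\alpha$, which is the second. ∎

### C.2. Proof of Theorem 3.4

For claim 1, apply Theorem 3.1 with $g=0$ and $\eta=1$. Its Lipschitz bound is at most $C\sqrt{\ln m}$, which is at most $L$ when $\alpha\le c$. The upper bound in claim 2 is Example 1.

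For the lower bound, fix an input where all learners are differentiable. Choose a unit vector $v$ with $\langle\nabla\bar f,v\rangle=\|\nabla\bar f\|$, and put $t_j=\|\nabla f_j\|^2-\langle\nabla f_j,v\rangle^2$. Then $\frac1m\sum_jt_j\ge T_1(J)$.

The function $y\mapsto y-\sqrt{y^2-t_j}$ is nonincreasing for $y\ge\sqrt{t_j}$. Therefore

$$\|\nabla f_j\|-\langle\nabla f_j,v\rangle\ge L-\sqrt{L^2-t_j}.$$

The right side is increasing and convex in $t_j$. Averaging over $j$ and $X$ gives

$$G\ge L-\sqrt{L^2-\mathbb ET_1(J)}\ge\frac{\mathbb ET_1(J)}{2L}.$$

Theorem 3.3 with $k=1$ now proves claim 2. It also gives $\mathbb ET_1(J)\ge1/2$ for large $\alpha$. The remaining assertions follow, using $L-\sqrt{L^2-1}\le1/L$. ∎

### C.3. Other measures, attacks and distributions

**Cosines.** Suppose that the learners are $L$-Lipschitz. Let $n_j=\nabla f_j/\|\nabla f_j\|$, with $n_j=0$ at a zero gradient. Take a unit vector $v$ along $\sum_jn_j$, and define $t_j$ as above. Then

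$$\frac1{m^2}\sum_{i,j}\langle n_i,n_j\rangle\le\frac1m\sum_j\langle n_j,v\rangle^2\le1-\frac1m\sum_j\frac{t_j}{L^2}\le1-\frac{T_1(J)}{L^2}.$$

**Attacks in $l_p$.** Let $1<q\le2$ be conjugate to $p$, and suppose that $\|\nabla f_j\|_q\le L$. Choose $b,v$ with $\|b\|_q=\|v\|_p=\langle b,v\rangle=1$ and $\nabla\bar f=\|\nabla\bar f\|_q\,b$.

The function $\frac12\|\cdot\|_q^2$ is $(q-1)$-strongly convex with respect to $\|\cdot\|_q$ (Ball et al., 1994). Expanding it at $\langle y,v\rangle b$ gives, for every vector $y$,

$$\|y\|_q^2-\langle y,v\rangle^2\ge(q-1)\|y-\langle y,v\rangle b\|_q^2\ge(q-1)\operatorname{dist}_2(y,\mathbb Rb)^2.$$

Take $y=\nabla f_j$ and use $0\le\|y\|_q+\langle y,v\rangle\le2L$. Averaging shows that the $l_q$ gradient diversity is at least $(q-1)\mathbb ET_1(J)/(2L)$. Since $\operatorname{tr}J\le L^2$, Theorem 3.3 makes this at least $(q-1)/(4L)$ for $m\ge e^{CL^2}$.

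Conversely, run Appendix A with $g=0$, $\eta=1$, and the standard basis of $\mathbb R^N$ as the vectors $v_l$. Almost everywhere, each gradient has at most two nonzero coordinates. Its $l_q$ norm is therefore at most $C\sqrt{\ln m}$, and the gradient diversity is zero.

**Other distributions.** Suppose that the input is $\Phi(X)$, where $\Phi$ is $\kappa$-Lipschitz and $\Phi(X)$ has a density. By the chain rule, composing the learners with $\Phi$ multiplies each eigenvalue of $J$ by at most $\kappa^2$. Theorem 3.2 therefore holds for this distribution with its right side multiplied by $\kappa^2$. For example, the uniform distribution on $[0,1]^d$ has $\kappa^2=1/(2\pi)$.
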